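\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\bF}{\bar F}
\newcommand{\hi}{\hat\imath}
\newcommand{\KO}{\textit{Knock-Out}}
\newcommand{\PO}{\textit{Playoff}}
\newcommand{\PEN}{\textit{Penalize}}

\title{\bfseries PAC Battling Bandits in General Random Utility Models:\\ The Exact Value of a $k$-wise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the PAC battling bandit problem, a learner repeatedly offers $k$ out of $n$ items and sees the top $m$ entries of a noisy ranking. It must find an $\eps$-optimal item with probability $1-\delta$. The gain over pairwise duels was known only for the Plackett-Luce model, and only up to constant and logarithmic factors. We determine it exactly for every random utility model whose i.i.d.\ noise has a square-integrable density. As $n\to\infty$ and $\eps\to0$, the minimax sample complexity is $(1+o(1))\frac{n}{4\Gamma\eps^2}\ln\frac1\delta$, where $\Gamma$ is explicit and equals $1$ for duels. With winner feedback, $\Gamma$ is $2(1-1/k)$ for Plackett-Luce, about $\pi\ln k$ for probit, about $k^2/8$ for uniform noise, and of order $k^{-2}$ for a Pareto law. At fixed $\eps$ we find the exact limiting cost per item, for every continuous noise law under winner feedback and every log-concave law under top-$m$ feedback. For log-concave noise we also give finite-$n$ bounds with universal constants, and the exact rate when the noise law is unknown.
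\end{abstract}

\section{Introduction}
The dueling bandit problem \citep{Yue} asks for the best of $n$ items when only noisy pairwise comparisons are available. In the \emph{battling bandit} problem of Saha and Gopalan \citep{SG19}, the learner offers $k$ items at once. It observes either the winner (WI feedback) or the ordered top $m$ items (TR feedback). The basic question is how many duels such an observation is worth.

For the Plackett-Luce (PL) model, \citep{SG19} places the $(\eps,\delta)$-PAC sample complexity between $\Omega(\frac n{m\eps^2}\ln\frac1\delta)$ and $O(\frac n{m\eps^2}\ln\frac k\delta)$. That paper poses as an open problem the dependence on $k$ and on the feedback in other choice models, probit among them. A sequel \citep{SG20} extends the upper bound to a class of random utility models, but its lower bound is again built from PL instances. These results suggest that $k$ is irrelevant and that a list of $m$ items is worth about $m$ duels.

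We solve the problem for random utility models with i.i.d.\ noise, including the leading constant, and find that this picture fails in general. Write $N^*$ for the minimax sample complexity. Our contributions are the following.

\begin{enumerate}
\item For every noise law with a square-integrable density and all $k,m,\delta$, we prove that
\[
N^*=(1+o(1))\,\frac{n}{4\Gamma\eps^2}\ln\frac1\delta\qquad(n\to\infty,\ \eps\to0),
\]
where $\Gamma$ is given by \eqref{eq:Gamma} (Theorem~\ref{thm:main}). One battle is thus worth exactly $\Gamma$ duels. Even with winner feedback, $\Gamma$ can grow like $k^2$ or decay like $k^{-2}$ (Proposition~\ref{prop:values}).

\item At fixed $\eps$ and $\delta$, we show that $N^*/n\to T(\delta)/k$, where $T(\delta)$ is the cost of one sequential test between two explicit distributions (Theorems~\ref{thm:lbwi} and~\ref{thm:swiss}). This holds for every continuous noise law with WI feedback, and for every log-concave law with TR feedback.

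\item For log-concave noise, we give bounds with universal constants for all $n\ge k$ (Theorem~\ref{thm:finite}). For probit with WI feedback and small $\eps$, they yield $N^*=\Theta(\frac{n}{\eps^2\ln k}\ln\frac1\delta)$ as soon as $n\ge k\ln^2k$.

\item If the noise is only known to be log-concave, the formula in item 1 holds with the smallest $\Gamma$ in that class, which is of order $m$ (Theorem~\ref{thm:unknown}).

\item Our algorithms rest on the fact that every battle hands out the same multiset of ranks, whatever the utilities are. If each item is tested on its own ranks, the total evidence against the items therefore grows at a deterministic rate. This takes the place of the independence of irrelevant alternatives (IIA) property of PL.
\end{enumerate}

\noindent\textbf{Related Work:}
Besides \citep{SG19,SG20}, the closest work is that of Vojnovi\'c and Yun \citep{VY}. They study the mean squared error of parameter estimates from passively collected winner data, and already find a $k^2$ gain for uniform noise. For $m=1$, our quantity $I$ is essentially the reciprocal of their constant $\gamma_{F,k}$. They assume bounded utilities, and do not treat adaptive selection or top-$m$ lists. Alovisetti, Mussi and Metelli \citep{AMM} learn a ranking under unknown log-concave noise when all items are shown in every round. Instance-dependent bounds for PL appear in \citep{CLM,SG20b}, and order-optimal bounds for duels in \citep{Fal}.

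Sharp constants are known for finding a maximum when all comparisons have the same error probability \citep{Zhu}, and for elimination algorithms with numerical rewards \citep{HKS}. From the latter paper we borrow the use of a random sample to handle instances with many near-best items. Eliminating players by their losses and pairing players with equal records are old tournament ideas; see \citep{RGL,Adler} for selection with errors. We also use the classical theory of sequential tests \citep{WW} and the scores of locally most powerful rank tests \citep{HS}.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. For a law $p$ on the positive integers, $\E_p$ is its expectation and $p[j]=p(1)+\dots+p(j)$. The letter $C$ denotes universal constants, and $\asymp$ is equality up to universal factors.

\subsection{Random Utility Models}
Item $i$ has a utility $\theta_i\in\R$. When a set $S$ is offered, its items are ranked in decreasing order of $X_i=\theta_i+Z_i$. The $Z_i$ are fresh independent draws from a continuous distribution function $F$, and $\bF=1-F$. Gumbel noise gives PL and Gaussian noise gives probit. We call $F$ \emph{log-concave} if it has a log-concave density.

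The advantage in a duel at utility gap $d\ge0$ is
\[
a(d)=\Pr(Z_1+d>Z_2)-\tfrac12 .
\]
It is continuous, non-decreasing, positive for $d>0$, and tends to $\frac12$. For log-concave $F$ it is concave, because $Z_2-Z_1$ then has a symmetric log-concave density.

\subsection{Positions}
Fix $1\le m<k$ and let $|S|=k$. The \emph{position} $\pos_i$ of $i\in S$ is its rank if that is at most $m$, and $m+1$ otherwise. Let $q_d$ be the law of the position of an item whose $k-1$ opponents all have utility exactly $d$ below its own. It is continuous in $d$. Put $p=q_0$, so that $p(j)=1/k$ for $j\le m$ and $p(m+1)=(k-m)/k$.

\begin{lem}[Conservation and monotonicity]\label{lem:pos}
(a) For every $\varphi:[m+1]\to\R$ and every outcome, $\sum_{i\in S}\varphi(\pos_i)=k\,\E_p\varphi$.
(b) Lowering the utilities of an item's opponents makes its position stochastically smaller.
(c) If $m=1$ or $F$ is log-concave, then $q_d(j)/p(j)$ is non-increasing in $j$.
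\end{lem}

\subsection{Rank-Breaking without IIA}
Our subroutines compare two items inside a larger set. For $i,j\in S$, let $\pi_{ij}=\Pr(\pos_i<\pos_j)$. Bounds of the following kind appear in \citep{SG20,AMM}.

\begin{lem}[Pairwise advantage inside a set]\label{lem:adv}
Let $i,j\in S$ be distinct, with $\theta_i-\theta_j\ge d\ge0$.
\begin{enumerate}
\item[(a)] We have $\pi_{ij}\ge\pi_{ji}$. If $i$ is best in $S$, then $\pi_{ij}+\pi_{ji}\ge m/k$.
\item[(b)] There are $c_0,\kappa_0\in(0,1]$, depending only on $F$ and $k$, such that $\pi_{ij}-\pi_{ji}\ge c_0\min(d,1)$ whenever $\max_{l\in S}\theta_l\le\theta_i+\kappa_0$.
\item[(c)] If $F$ is log-concave, then $\pi_{ij}-\pi_{ji}\ge\frac23a(d)(\pi_{ij}+\pi_{ji})$.
\end{enumerate}
\end{lem}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Problem Setup}
There are $n\ge k$ items with an unknown and arbitrary $\theta\in\R^n$; ties are allowed. Let $\theta^*=\max_i\theta_i$, and fix an item $i^*$ that attains it. In each round the learner plays a set of exactly $k$ items. It knows $F$, except in Section~\ref{sec:unknown}.

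\subsection{Feedback models}
\begin{itemize}
\item \textbf{Winner information (WI):} the learner sees the first item of the ranking. This is the case $m=1$.
\item \textbf{Top-$m$ ranking (TR):} the learner sees the first $m$ items in order, and hence all $k$ positions. The case $m=k-1$ is the full ranking.
\end{itemize}

\subsection{Performance Objective: Correctness and Sample Complexity}
Let $\eps\in(0,\frac12)$ and $\delta\in(0,1)$. As in \citep{SG19}, an item is \emph{$\eps$-optimal} if it wins a duel against a best item with probability greater than $\frac12-\eps$. Equivalently, its utility exceeds $\theta^*-\Delta$, where
\[
\Delta=\min\{d:a(d)\ge\eps\}.
\]
An algorithm is \emph{$(\eps,\delta)$-PAC} if, for every $\theta$, it stops almost surely and its output $\hi$ is $\eps$-optimal with probability at least $1-\delta$. Its sample complexity is the supremum over $\theta$ of its expected number of plays. We let $N^*$ be the infimum of this quantity over all $(\eps,\delta)$-PAC algorithms.

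Throughout, we write
\[
L=\ln\tfrac1\delta,\qquad q=q_\Delta,\qquad \ell=q/p,\qquad D=\E_p[-\ln\ell],\qquad \chi^2=\E_p(\ell-1)^2 .
\]
Since $\eps<\frac12$, the variable $\bF(Z_1+\Delta)$ lies in $(0,1)$ with positive probability, so $\ell>0$. Since $k$ noise draws lie within $\Delta$ of each other with positive probability, $q(1)>1/k$. Hence $0<D<\infty$.

\section{Analysis with Winner Information (WI) feedback}\label{sec:wi}
This section finds $\lim_nN^*/n$ for every $F$, $k$, $\eps$ and $\delta$. The only property of WI feedback that we use is that $\ell$ is non-increasing, so we keep $m$ general.

Consider i.i.d.\ positions $Y_1,Y_2,\dots$, and a test that should stop quickly under $p$ but should rarely stop under $q$. The optimal cost of such a test is
\[
T(\delta)=\inf\{\E_p\tau:\ \tau\text{ is a randomized stopping time with }\Pr\nolimits_q(\tau<\infty)\le\delta\}.
\]
We call $\Pr_q(\tau<\infty)$ the \emph{error} of $\tau$. Let $\Lambda_t=\prod_{u\le t}\ell(Y_u)$. The \emph{threshold rule} with parameter $c>0$ is $\tau_c=\min\{t\ge0:\Lambda_t\le c\}$.

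\begin{lem}[The one-item test]\label{lem:test}
With $b=\max_j\ln(1/\ell(j))$, we have $L/D\le T(\delta)\le(L+b)/D$. For every $\eta>0$, some finite mixture of threshold rules has error strictly below $\delta$ and mean at most $T(\delta)+\eta$ under $p$.
\end{lem}

\subsection{Lower Bound for Winner Information (WI) feedback}
\begin{thm}[Lower bound at fixed accuracy]\label{thm:lbwi}
Fix any $F,k,m,\eps,\delta$. On the instance $\theta=0$, every $(\eps,\delta)$-PAC algorithm makes at least $\frac nkT(\delta)-O(\ln n)$ plays in expectation.
\end{thm}

\begin{proof}[Proof (sketch)]
Any item might have been raised by $\Delta$, and its own positions are a sufficient statistic for this alternative. The learner must therefore run the one-item test on each item that it does not output. One play advances only $k$ of these tests. The complete proof is in Appendix~\ref{app:lbwi}.
\end{proof}

\subsection{Algorithm for Winner Information (WI) feedback}
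\textbf{Principles of algorithm design.} We would like to run the optimal test on all items. The difficulty is that an item's positions depend on its opponents, so the test could take longer than it does under $p$. We avoid this by letting an item meet only items with the same history. The \emph{population} of histories is then exactly distributed as an i.i.d.\ sequence from $p$, on every instance.

The few survivors are handled by a cruder method, a version of the \textit{Divide-and-Battle} algorithm of \citep{SG19}. Let $\alpha(d)=c_0\min(d,1)$. For log-concave $F$ we may take $\alpha(d)=\frac23a(d)$ instead.

\begin{lem}[\KO]\label{lem:ko}
There is a routine $\KO(U,\alpha,\beta)$, which does not use $F$ and makes at most $C\frac{|U|+k}{m\alpha^2}\ln\frac k\beta$ plays, with the following property. If $0<\alpha\le\alpha(d)$, then with probability at least $1-\beta$ its output has utility greater than $\max_{i\in U}\theta_i-d$.
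\end{lem}

For $d\in(0,\Delta/2]$ and $\rho,\beta\in(0,1)$, the routine $\PO(U;d,\rho,\beta)$ has three steps. It computes $r=\KO(U,\alpha(\Delta/2),\beta)$, taking $r$ arbitrary if $U$ is empty. It draws a sample $U'$ of $\lceil\rho^{-1}\ln\frac1\beta\rceil$ independent uniform items. It returns $\KO(U'\cup\{r\},\alpha(d),\beta)$. We call an item \emph{near} if its utility exceeds $\theta^*-(\Delta-d)$.

\begin{lem}[\PO]\label{lem:po}
If $i^*\in U$, or if more than $\rho n$ items are near, then \PO\ returns an $\eps$-optimal item with probability at least $1-2\beta$. It makes at most $C_1|U|/\alpha(\Delta/2)^2+C_2/\alpha(d)^2$ plays, where $C_1$ depends only on $k,\beta$ and $C_2$ only on $k,\beta,\rho$.
\end{lem}

\begin{algorithm}[H]
\caption{\textit{Swiss-Battle}}\label{alg:swiss}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a law for the threshold $c$, a horizon $H$, and $d,\rho,\beta$
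\STATE Draw $c$. Put $n\bmod k^H$ items in $U$. Make the other items active, with empty histories.
\FOR{$t=0,1,\dots,H$}
\STATE Eliminate every active item whose history $(y_1,\dots,y_t)$ has $\prod_u\ell(y_u)\le c$.
\STATE If $t<H$, split each class of active items with equal histories uniformly at random into groups of size $k$. Play each group once, and append each item's position to its history.
\ENDFOR
\STATE Add the active items to $U$.
\STATE \textbf{Output:} $\PO(U;d,\rho,\beta)$
\end{algorithmic}
\end{algorithm}

\begin{thm}[\textit{Swiss-Battle}: Correctness and Sample Complexity]\label{thm:swiss}
Fix $F,k,m,\eps,\delta$, and suppose that $m=1$ or that $F$ is log-concave. For every $\eta>0$ there are inputs for which \textit{Swiss-Battle} is $(\eps,\delta)$-PAC with sample complexity at most $(T(\delta)/k+\eta)n$ for all large $n$. Consequently,
\[
\lim_{n\to\infty}\frac{N^*}{n}=\frac{T(\delta)}k .
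\]
\end{thm}

\begin{proof}[Proof (sketch)]
The class sizes are deterministic, so the loop makes at most $\frac nk\E_p\tau_c$ plays. If many items are near, \PO\ succeeds on its own. Otherwise $i^*$ rarely meets a near item, so its positions are essentially at least as good as draws from $q$. It is then eliminated with probability less than $\delta$. See Appendix~\ref{app:swiss}.
\end{proof}

\begin{rem}
With WI feedback the limit depends on the noise through a single number, the winning probability $q(1)$. No density, tail or shape assumption is needed.
\end{rem}

\section{Analysis with Top Ranking (TR) feedback}\label{sec:tr}
For $m\ge2$ and general noise, $\ell$ need not be monotone, and the argument above breaks down. We now show that the exact rate can still be found as $\eps\to0$.

Assume that $F$ has a density $f$ with $\int f^2<\infty$. This includes all log-concave laws. Let $Z_{(j)}$ be the $j$-th largest of $k-1$ noise draws. Put $A_0=0$ and $A_j=k\,\E f(Z_{(j)})$ for $j\in[m]$. Define the \emph{score} by $s(j)=A_j-A_{j-1}$ for $j\le m$ and $s(m+1)=-A_m/(k-m)$. Then $\E_ps=0$. Set
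\begin{equation}\label{eq:Gamma}
I=k\,\E_ps^2=\sum_{j=1}^m(A_j-A_{j-1})^2+\frac{A_m^2}{k-m},\qquad \Gamma=\frac{I}{8\left(\int f^2\right)^2}.
\end{equation}
We have $\Gamma>0$ because $A_1>0$. For $k=2$ we have $A_1=2\int f^2$, so $\Gamma=1$ for every noise law.

\begin{lem}[Local expansion]\label{lem:local}
The probabilities of the positions are continuously differentiable in the utilities, and $q_d=p\,(1+ds+o(d))$ as $d\to0$. As $\eps\to0$, we have $2kD\sim k\chi^2\sim I\Delta^2\sim8\Gamma\eps^2$.
\end{lem}

\subsection{Lower Bound for Top-$m$ Ranking (TR) feedback}
\begin{thm}[Lower bound for every $n$]\label{thm:lbtr}
For any continuous $F$ and any $n,k,m,\eps,\delta$, every $(\eps,\delta)$-PAC algorithm makes at least $\frac{(n-1)L-\ln(en)}{kD}$ plays in expectation on the instance $\theta=0$.
\end{thm}

The proof is a standard change of measure (Appendix~\ref{app:lbtr}).

\subsection{Algorithms for Top-$m$ Ranking (TR) feedback}
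\textbf{Penalty points.} The routine $\PEN(U,\varphi,h)$ starts with all items of $U$ active and with zero points. It repeatedly plays a uniformly random $k$-subset of the active items, and gives $\varphi(\pos_i)$ points to each item $i$ played. An item is eliminated once it has at least $h>0$ points. The caller supplies the stopping condition.

\begin{lem}[\PEN]\label{lem:pen}
If $\E_p\varphi>0$, then \PEN\ never makes more than $\frac{|U|(h+\max\varphi)}{k\E_p\varphi}$ plays. Suppose that before each play, conditionally on the past and on $i$ being selected, $\E e^{\varphi(\pos_i)}\le1$. Then $i$ is eliminated with probability at most $e^{-h}$.
\end{lem}

\begin{proof}
After $t$ plays the points sum to $tk\E_p\varphi$, by Lemma~\ref{lem:pos}(a). No item ever holds more than $h+\max\varphi$ points. This gives the first claim. The exponential of the points of $i$ is a non-negative supermartingale started at $1$, so the second claim is Ville's maximal inequality.
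\end{proof}

\begin{algorithm}[H]
\caption{\textit{Penalty-Battle}}\label{alg:pen}
\begin{algorithmic}[1]
\STATE \textbf{Input:} small constants $\eta,\kappa,\gamma>0$. Put $\beta=\eta\delta$ and $t=\lceil32(c_0\kappa)^{-2}\ln\frac1{\beta\Delta^2}\rceil$.
\STATE $r\leftarrow\KO([n],c_0\kappa/2,\beta)$
\STATE For each $j\ne r$, play some set containing $r$ and $j$ for $t$ rounds. Discard $j$ if the rounds with $\pos_r<\pos_j$ outnumber those with $\pos_j<\pos_r$ by at least $c_0\kappa t/4$.
\STATE Run \PEN\ on the remaining items, with $\varphi=(\frac12-4\eta)\frac Ik\Delta^2-\Delta s$ and $h=\ln\frac1{\delta-5\beta}$, until the set $U$ of active items has size less than $\gamma n$.
\STATE \textbf{Output:} $\PO(U;\eta\Delta,\eta\gamma,\beta)$
\end{algorithmic}
\end{algorithm}

\begin{thm}[\textit{Penalty-Battle}: Correctness and Sample Complexity]\label{thm:main}
Fix $k,m,\delta$ and any noise law with a square-integrable density. As $n\to\infty$ and $\eps\to0$, at any relative rate,
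\[
N^*=(1+o(1))\,\frac{n}{4\Gamma\eps^2}\ln\frac1\delta .
\]
The upper bound is attained by \textit{Penalty-Battle}, and it holds for every run, not only in expectation.
\end{thm}

\begin{proof}[Proof (sketch)]
At negligible cost, lines 2 and 3 remove almost all items more than $\kappa$ below the best. Among the rest, the mean score of $i^*$ is nearly linear in its gaps to its opponents, whether or not $s$ is monotone. This gives $\E e^{\varphi(\pos_{i^*})}\le1$ unless many items are near. Lemma~\ref{lem:pen} bounds the cost by about $2nL/(I\Delta^2)$. See Appendix~\ref{app:main}.
\end{proof}

\begin{prop}[The value of a battle]\label{prop:values}
Every log-concave law has $m/100\le\Gamma\le k^2$. Particular laws have the following values.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Noise & $\Gamma$ with WI feedback & $\Gamma$ with top-$m$ feedback\\
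\midrule
Gumbel (PL) & $2(1-\frac1k)$ & $2\sum_{j=0}^{m-1}(1-\frac1{k-j})$\\
Gaussian (probit) & $\sim\pi\ln k$ as $k\to\infty$ & $\asymp m\ln\frac{ek}m$\\
Uniform & $\frac{k^3}{8(k-1)}$ & $\frac{k^2}8(1+\frac1{k-m})$\\
Exponential & $\frac k{2(k-1)}$ & $\frac{mk}{2(k-m)}$\\
Pareto, $\bF(x)=1/x$ for $x\ge1$ & $\frac{9k}{2(k-1)(k+1)^2}$ & $\asymp\frac{m^3}{k(k-m)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{prop}

\begin{rem}
Up to a constant, PL is the log-concave model in which battles help least. Probit and PL are equally hard for duels, yet large sets give an unbounded gain in the first and less than a factor of $2$ in the second, when only the winner is seen.
\end{rem}

\begin{rem}
Suppose that every size $k'\in\{2,\dots,k\}$ is allowed, with lists of length $\min(m,k'-1)$. Then Theorem~\ref{thm:main} holds with the largest of the corresponding values of $\Gamma$. For the upper bound, use the best size. In the proof of Theorem~\ref{thm:lbtr}, replace $kD$ by its maximum over the sizes.
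\end{rem}

Theorem~\ref{thm:main} fixes $k$ before $n$ grows. The next result shows that the gains appear at moderate $n$. Its algorithm, \textit{Staged-Penalty}, calls \PEN\ repeatedly to remove a sixth of the items, with a geometric accuracy schedule as in median elimination \citep{EMM}. It is specified and analyzed in Appendix~\ref{app:finite}.

\begin{thm}[\textit{Staged-Penalty}: Correctness and Sample Complexity]\label{thm:finite}
Let $F$ be log-concave, $n\ge k$ and $\delta\le\frac1{10}$. Then $k\chi^2\ge\frac2{25}m\eps^2$. If $\frac12\le\ell\le2$, which always holds for $\eps\le\frac1{4k}$, then
\[
\frac{nL}{8k\chi^2}\ \le\ N^*\ \le\ C\left(\frac{nL}{k\chi^2}+\frac{k}{m\eps^2}\ln\frac k\delta\right).
\]
In particular, for probit with WI feedback, $N^*\asymp\frac{nL}{\eps^2\ln k}$ whenever $n\ge k\ln^2k$ and $\eps\le\frac1{C\sqrt{\ln k}}$.
\end{thm}

\subsection{Battling with an unknown noise law}\label{sec:unknown}
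Let $N^*_{\rm lc}$ be the minimax sample complexity of algorithms that are $(\eps,\delta)$-PAC for all log-concave $F$ at once. Let $\Gamma_{\min}$ be the infimum of $\Gamma$ over such $F$. By Proposition~\ref{prop:values}, $m/100\le\Gamma_{\min}\le2m$.

\begin{thm}[Sample Complexity with unknown noise]\label{thm:unknown}
Fix $k,m,\delta$. As $n\to\infty$ and $\eps\to0$,
\[
N^*_{\rm lc}=(1+o(1))\frac n{4\Gamma_{\min}\eps^2}\ln\frac1\delta .
\]
The lower bound applies at $\theta=0$ whatever the true noise law is. For WI feedback, $\Gamma_{\min}=\frac k{2(k-1)}$.
\end{thm}

\begin{proof}[Proof (sketch)]
The normalized scores of log-concave laws form a convex set. As in robust estimation \citep{Huber}, the score of least norm works for the whole set, and we use it in \PEN. See Appendix~\ref{app:unknown}.
\end{proof}

\section{Conclusion and Future Directions}
We have determined how many duels a top-$m$ list from $k$ items is worth in a random utility model with i.i.d.\ noise. The answer is the normalized Fisher information $\Gamma$ of one item's position. Among log-concave laws, the factor of order $m$ known for PL is the worst case. It is also all that can be guaranteed without further knowledge of the noise.

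\medskip\noindent\textbf{Future Directions.} Two cases remain open within this model. One is the exact limit at fixed $\eps$ when $m\ge2$ and $\ell$ is not monotone. The other is the regime where $n$ is close to $k$, in which the additive term of Theorem~\ref{thm:finite} need not be tight. Instance-dependent bounds and correlated noise are natural next steps.

\appendix
\section{Appendix for Section \ref{sec:prelim}}\label{app:prelim}
We first collect some facts about log-concave noise. Let $B_j$ be the $j$-th smallest of $k-1$ independent uniform variables on $[0,1]$. For log-concave $F$ and $u\in(0,1)$, put
\[
R_d(u)=\bF(\bF^{-1}(u)-d),\qquad g_d(u)=R_d(u)-u,
\]
and extend both functions to $[0,1]$ by continuity.

\begin{lem}\label{lem:lc}
Let $F$ be log-concave, $j\in[m]$ and $v=j/k$.
\begin{enumerate}
\item[(a)] $R_d$ is the distribution function of $\bF(Z_1+d)$. The function $g_d$ is concave and non-negative, $\int_0^1g_d=a(d)$, and $q_d[j]=v+\E g_d(B_j)$.
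\item[(b)] For $t\in[0,1]$ and $u\in(0,1)$, we have $g_{td}(u)\ge tu\ln(1+g_d(u)/u)$.
\item[(c)] If $g\ge0$ is concave on $[0,1]$, then $g(u)/u$ is non-increasing, $\sup g\le2\int g$, $g(v)\ge\min(v,1-v)\int g$, and $\frac25g(v)\le\E g(B_j)\le g(v)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The event $\bF(Z_1+d)\le u$ is the event $Z_1\ge\bF^{-1}(u)-d$. Almost everywhere, $R_d'(u)=f(x-d)/f(x)$ at $x=\bF^{-1}(u)$. This ratio is non-decreasing in $x$ by log-concavity, so $R_d$ is concave. The variables $\bF(Z_l)$ of the opponents are uniform. Hence $a(d)+\frac12=\int R_d$ and $q_d[j]=\E R_d(B_j)$. Finally, $\E B_j=v$.

(b) The function $\bF$ is log-concave, so $\ln R_d(u)$ is concave in $d$. Thus $R_{td}(u)\ge u(R_d(u)/u)^t\ge u+tu\ln(R_d(u)/u)$.

(c) For $w\in(0,1)$, concavity gives $g(u)\ge g(w)\min(\frac uw,\frac{1-u}{1-w})$. The first three claims follow from this. The upper bound on $\E g(B_j)$ is Jensen's inequality. For the lower bound, $B_j$ has mean $v$ and variance $v(1-v)/(k+1)$, so
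\[
\E\min\Big(\frac{B_j}v,\frac{1-B_j}{1-v}\Big)=1-\frac{\E|B_j-v|}{2v(1-v)}\ge1-\frac1{2\sqrt{(k+1)v(1-v)}}\ge1-\frac1{\sqrt3}>\frac25 .
\]
Here we used $(k+1)v(1-v)\ge(k^2-1)/k^2\ge\frac34$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pos}}
Part (a) holds because exactly $kp(j)$ items receive position $j$. For (b), use the same noise before and after lowering the utilities.

For $m=1$, part (c) says that $q_d(1)\ge1/k$, which follows from (b). For log-concave $F$, the law of $\bF(Z_1+d)$ has an atom $R_d(0)$ at $0$ and a non-increasing density $R_d'$. Rank $j\in[k]$ therefore has probability
\[
R_d(0)\1(j=1)+\tfrac1k\E R_d'(B'_j),\qquad B'_j\sim\mathrm{Beta}(j,k-j+1).
\]
This is non-increasing in $j$, because $B_j'$ is stochastically increasing. Averaging over the ranks beyond $m$ preserves the monotonicity. \qed

\subsection{Proof of Lemma \ref{lem:adv}}
Let $W$ be the $m$-th largest $X_l$ over $l\in S\setminus\{i,j\}$, with $W=-\infty$ if $m=k-1$. Then $\pi_{ij}=\Pr(E)$, where $E=\{\theta_i+Z_i>\max(\theta_j+Z_j,W)\}$. Exchanging $Z_i$ and $Z_j$ gives $\pi_{ji}=\Pr(E')$, where $E'=\{\theta_j+Z_i>\max(\theta_i+Z_j,W)\}$.

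(a) We have $E'\subseteq E$. If $i$ is best in $S$, then $\pi_{ij}+\pi_{ji}\ge\Pr(\pos_i\le m)\ge m/k$ by Lemma~\ref{lem:pos}(b).

(b) We may assume $d>0$. Since $F$ is continuous, we can choose $x_0$ and $\kappa_0\in(0,1]$ with $F(x_0-\kappa_0)>0$ and $\mu=F(x_0+1)-F(x_0)>0$. Cut $(x_0,x_0+1]$ into $\lceil1/d\rceil$ equal cells. The event $E\setminus E'$ occurs if $Z_j<Z_i$ lie in the same cell and all other $Z_l$ are at most $x_0-\kappa_0$. By Cauchy--Schwarz, this has probability at least $F(x_0-\kappa_0)^{k-2}\mu^2/(2\lceil1/d\rceil)$. So we can take $c_0=F(x_0-\kappa_0)^{k-2}\mu^2/4$.

(c) Since $a$ is monotone, we may assume $\theta_j=0$ and $\theta_i=d>0$. Condition on $W$ and put $v=\bF(W)$. If $v=0$, then $j$ is not listed ahead of $i$, and the conditional inequality is trivial. Otherwise write $g=g_d$, $a=a(d)$ and $G=\int_0^vg$. The conditional value of $\pi_{ji}$ is $\int_0^v(1-R_d)=v-v^2/2-G$. The conditional sum and difference of $\pi_{ij}$ and $\pi_{ji}$ are therefore
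\begin{align*}
P_+&=1-(1-v)(1-R_d(v))=2v-v^2+(1-v)g(v),\\
P_-&=(1-v)g(v)+2G .
\end{align*}
Since $g(u)/u$ is non-increasing, we have $vg(v)\le2G$ and
\[
2v(a-G)=2v\int_v^1g\le(1-v^2)g(v)\le(1-v)g(v)+2(1-v)G .
\]
Thus $2av\le P_-$, and so $P_+\le2v+P_-\le(1+1/a)P_-\le\frac3{2a}P_-$. Now average over $W$. \qed

\section{Appendix for Section \ref{sec:wi}}
\subsection{Proof of Lemma \ref{lem:test}}
If $\E_p\tau<\infty$, the error of $\tau$ equals $\E_p\Lambda_\tau$. Wald's identity and Jensen's inequality give $D\,\E_p\tau=\E_p[-\ln\Lambda_\tau]\ge-\ln\E_p\Lambda_\tau$. Hence $T(\delta)\ge L/D$. For $c\le1$, the rule $\tau_c$ has error at most $c$. Wald's identity applied to $\min(\tau_c,t)$ gives $D\,\E_p\tau_c\le\ln(1/c)+b$. Taking $c=\delta$ proves the upper bound.

For $x\ge0$, let $V(x)=\inf_\tau\E_p[\tau+x\Lambda_\tau]$, over stopping times of finite mean. The function $V$ is concave and non-decreasing, with $V(x)=x$ on $[0,1]$. Conditioning on the first step, and using the rule $\tau_{1/x}$, we obtain
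\begin{equation}\label{eq:bell}
V(x)=\min\{x,\ 1+\E_pV(x\ell(Y_1))\},\qquad V(x)\le1+\frac{\ln x+b}D\quad(x\ge1).
\end{equation}
By concavity, the set $\{x:V(x)=x\}$ is an interval $[0,x^*]$ with $1\le x^*<\infty$.

Let $x>0$ and $c=x^*/x$. By \eqref{eq:bell}, the process $t+V(x\Lambda_t)$ stopped at $\tau_c$ is a martingale. Fatou's lemma gives $\E_p[\tau_c+x\Lambda_{\tau_c}]\le V(x)$. So a threshold rule attains $V(x)$. This is also true for $x=0$, with $\tau_1=0$.

Define $T^\circ$ like $T$, but using only finite mixtures of threshold rules. It is finite, convex and non-increasing on $(0,\infty)$, so it has a subgradient $-x\le0$ at $\delta$. Let $\delta'>0$ be the error of a threshold rule attaining $V(x)$. Then
\[
V(x)\ge T^\circ(\delta')+x\delta'\ge T^\circ(\delta)+x\delta\ge T(\delta)+x\delta\ge V(x).
\]
Hence, for this $x$,
\begin{equation}\label{eq:dual}
T^\circ(\delta)=T(\delta)=V(x)-x\delta .
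\end{equation}
The last claim of the lemma follows because the convex function $T^\circ$ is continuous at $\delta$. \qed

\subsection{Proof of Theorem \ref{thm:lbwi}}\label{app:lbwi}
Let $P_0$ and $\E_0$ refer to $\theta=0$. Let $P_i$ refer to the instance with $\theta_i=\Delta$ and all other utilities $0$. There $i$ is the only $\eps$-optimal item, so $P_i(\hi\ne i)\le\delta$. By symmetry among the other items, the likelihood ratio of $P_i$ to $P_0$ for one play is $\ell(\pos_i)$ if $i$ is played, and $1$ otherwise. Let $\Lambda^i_t$ be the product of these ratios up to round $t$, and let $N_i(t)$ count the plays containing $i$.

Let $N$ be the total number of plays. We may assume $\E_0N<\infty$. Take $x$ from \eqref{eq:dual}. By \eqref{eq:bell}, $N_i(t)+V(x\Lambda^i_t)$ is a $P_0$-submartingale. Since $\ell\le k$, it is bounded up to time $N$ by a constant times $1+N$. Optional stopping and summation over $i$ give
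\[
k\,\E_0N+\sum_i\E_0V(x\Lambda^i_N)\ge nV(x).
\]
We bound the terms with $i\ne\hi$ using $V(y)\le y$ and $\E_0[\Lambda_N^i\1(\hi\ne i)]=P_i(\hi\ne i)\le\delta$. For the remaining term, $\E_0\Lambda_N^{\hi}=\sum_iP_i(\hi=i)\le n$, so Jensen's inequality gives $\E_0V(x\Lambda_N^{\hi})\le V(xn)$. Therefore
\[
k\,\E_0N\ge n(V(x)-x\delta)-V(xn)=nT(\delta)-O(\ln n).\qquad\qed
\]

\subsection{Proofs of Lemmas \ref{lem:ko} and \ref{lem:po}}
\emph{One group.} Play a $k$-set $S$ for $t=\lceil\frac{16k}{m\alpha^2}\ln\frac{2k}\beta\rceil$ rounds. Let $w_{ij}$ count the rounds with $\pos_i<\pos_j$, and let $n_{ij}=w_{ij}+w_{ji}$. Say that $i$ \emph{beats} $j$ if $w_{ij}-w_{ji}>\frac\alpha2n_{ij}$. Return an unbeaten item, or any item if there is none.

Let $i$ be best in $S$, and let $j\ne i$. By Lemma~\ref{lem:adv}(a) and Chernoff's bound, $n_{ij}\ge\frac{mt}{2k}$ except with probability $\frac\beta{2k}$. Given $n_{ij}$, the ratio $(w_{ij}-w_{ji})/n_{ij}$ is an average of i.i.d.\ signs with mean $\mu_j=\frac{\pi_{ij}-\pi_{ji}}{\pi_{ij}+\pi_{ji}}$. When $n_{ij}\ge\frac{mt}{2k}$, Hoeffding's inequality shows that it exceeds $\mu_j-\alpha/2$ except with probability $e^{-n_{ij}\alpha^2/8}\le\frac\beta{2k}$.

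By Lemma~\ref{lem:adv}, we always have $\mu_j\ge0$, and $\mu_j\ge\alpha$ if $\theta_j\le\theta_i-d$. So with probability at least $1-\beta$, item $i$ is unbeaten and beats every such $j$. The returned item then has utility greater than $\theta_i-d$.

\emph{The tournament.} At level $r=0,1,\dots$, split the current items into groups of size $k$, padding the last group with arbitrary items. Treat each group as above, with parameters $\frac14(\frac34)^r\alpha$ and $\beta/2^{r+1}$, and pass the returned items to the next level. Stop after a level with a single group.

The function $\alpha(\cdot)$ is concave and vanishes at $0$. Hence, except with probability $\beta/2^{r+1}$, the best utility drops by less than $\frac14(\frac34)^rd$ at level $r$. Summing over $r$ proves correctness. Level $r$, if it is reached, has at most $2^{1-r}\lceil|U|/k\rceil$ groups. The cost bound follows from $\sum_r(8/9)^r(r+1)<\infty$. This proves Lemma~\ref{lem:ko}.

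\emph{\PO.} If $i^*\in U$, then except with probability $\beta$ we have $\theta_r>\theta^*-\Delta/2$, so $r$ is near. If more than $\rho n$ items are near, then $U'$ contains one except with probability $\beta$. In both cases the last call loses less than $d$, except with probability $\beta$. The cost follows from Lemma~\ref{lem:ko} and $\alpha(d)\le\alpha(\Delta/2)$. \qed

\subsection{Proof of Theorem \ref{thm:swiss}}\label{app:swiss}
\emph{Inputs.} By Lemma~\ref{lem:test}, choose a law for $c$ such that $\tau_c$ has average error $\delta'<\delta$ and average mean $T'\le T(\delta)+\eta/3$. Put $\beta=(\delta-\delta')/3$. Choose $H$ so that $C_1T'/(H\alpha(\Delta/2)^2)\le\eta/3$. Finally, choose $\rho$ and $d$ so small that
\[
\xi:=\rho k^{H+1}+\max_j\big|q[j]-q_{\Delta-d}[j]\big|\le\frac\beta{Hm}.
\]
None of these choices depends on $n$. Let $n\ge k^H$, and let $n'\ge n/2$ be the initial number of active items.

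\emph{Sample complexity.} Consider a history $(y_1,\dots,y_t)$ none of whose proper prefixes causes elimination. By induction on $t$, exactly $n'\prod_up(y_u)$ items have this history, and this number is a multiple of $k^{H-t}$. Indeed, each group sends exactly $kp(j)$ items to position $j$. The groups can therefore be formed, and step $t<H$ makes exactly $\frac{n'}k\Pr_p(\tau_c>t)$ plays. Moreover,
\[
|U|\le k^H+n\Pr\nolimits_p(\tau_c>H)\le k^H+n\,\E_p\tau_c/H .
\]
Averaging over $c$ and using Lemma~\ref{lem:po}, the expected cost is at most $nT'/k+\eta n/3+O(1)$.

\emph{Correctness.} By Lemma~\ref{lem:po}, we may assume that at most $\rho n$ items are near. It then suffices to show that $i^*$ is eliminated with probability at most $\delta'+\beta$.

Fix $c$. Every class that is played has at least $nk^{-H}$ items. Given the earlier steps, the opponents of $i^*$ are drawn uniformly from its class, so one of them is near with probability at most $\rho k^{H+1}$. By Lemma~\ref{lem:pos}(b), the next position $y_t$ of $i^*$ satisfies
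\[
\Pr(y_t\le j\mid y_1,\dots,y_{t-1})\ge q[j]-\xi\qquad\text{for all }j\le m .
\]
Generate $y_t$ and a variable $Y_t\sim q$ from one fresh uniform variable, by inverting the two distribution functions. Then the $Y_t$ are i.i.d., and $\Pr(y_t>Y_t)\le m\xi$.

Except with probability $Hm\xi\le\beta$, we thus have $y_t\le Y_t$ whenever $i^*$ plays. On that event the elimination of $i^*$ implies that $\tau_c$ stops on $(Y_t)$, because $\ell$ is non-increasing by Lemma~\ref{lem:pos}(c). Averaging over $c$ gives the bound $\delta'+\beta$. The limit now follows from Theorem~\ref{thm:lbwi}. \qed

\section{Appendix for Section \ref{sec:tr}}
\subsection{Proof of Lemma \ref{lem:local}}
Each position probability is a finite sum of probabilities of full orders. So it suffices to treat $P(t)=\Pr(Z_l+t_l>Z_{l+1}\text{ for all }l<k)$, where $t_l=\theta_l-\theta_{l+1}$.

Fix $l$. Let $G_1(x)$ be the probability of the first $l-1$ inequalities given $Z_l=x$. Let $G_2(y)$ be the probability of the last $k-l-1$ inequalities given $Z_{l+1}=y$. Both lie in $[0,1]$, do not involve $t_l$, and are continuous in $t$. We have
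\[
P(t)=\int_{-\infty}^{t_l}\Big(\int(fG_1)(x)\,(fG_2)(x+w)\,dx\Big)dw .
\]
By dominated convergence, $fG_1$ and $fG_2$ depend continuously on $t$ as elements of $L^2$. Translation is also continuous in $L^2$. The inner integral is therefore jointly continuous in $(w,t)$, so $\partial P/\partial t_l$ exists and is continuous.

Next, $q_d[j]=\Pr(Z_{(j)}-Z<d)$ for an independent draw $Z$. The density of $Z_{(j)}$ is at most a constant times $f$. Hence $Z_{(j)}-Z$ has a continuous density, whose value at $0$ is $\E f(Z_{(j)})=A_j/k$. This gives the expansion of $q_d$. For $k=2$ it gives $a(d)\sim d\int f^2$.

As $\eps\to0$ we have $\Delta\to0$, so $\eps\sim\Delta\int f^2$ and $k\chi^2\sim I\Delta^2$. Finally, $D=\E_p[\ell-1-\ln\ell]\sim\chi^2/2$. \qed

\subsection{Proof of Theorem \ref{thm:lbtr}}\label{app:lbtr}
We use the notation of Appendix~\ref{app:lbwi}. Lemma 1 of \citep{KCG} states that the expected sum of the KL divergences of the plays is at least the binary divergence $\mathrm{kl}$ between the probabilities of any event determined at the stopping time. Let $x_i=P_0(\hi=i)$, and let $h_2$ be the binary entropy. Then
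\[
D\,\E_0N_i(N)\ge\mathrm{kl}\big(x_i,P_i(\hi=i)\big)\ge(1-x_i)L-h_2(x_i).
\]
Sum over $i$, and use $\sum_iN_i(N)=kN$, $\sum_ix_i=1$ and $\sum_ih_2(x_i)\le nh_2(1/n)\le\ln(en)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
The lower bound follows from Theorem~\ref{thm:lbtr} and Lemma~\ref{lem:local}. For the upper bound, fix $\eta\in(0,\frac1{10})$, put $\iota=I/k$, and use $\alpha(d)=c_0\min(d,1)$.

\emph{Inputs.} Let $\Psi(x)$ be the mean of $s(\pos)$ for an item whose opponents lie $x_1,\dots,x_{k-1}$ below it. By Lemma~\ref{lem:local}, $\Psi$ is continuously differentiable, $\Psi(0)=0$, and $\Psi(d,\dots,d)=\iota d+o(d)$. Since $\Psi$ is symmetric, each of its partial derivatives at $0$ equals $\iota/(k-1)$. So there is $\kappa\in(0,\kappa_0]$ such that, for all $x\in[0,\kappa]^{k-1}$,
\begin{equation}\label{eq:lin}
\Psi(x)\ge(1-\eta)\frac{\iota}{k-1}\sum_lx_l,\qquad \E s(\pos)^2\le(1+\eta)\iota .
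\end{equation}
Choose $\gamma\in(0,1)$ with $4C_1\gamma/c_0^2\le\eta$. Let $n\ge k/\gamma$, and let $\Delta$ be small. The implied constants below do not depend on $n$, $\Delta$ or $\theta$.

\emph{Screening.} Call an item \emph{far} if its utility is below $\theta^*-\kappa$. Except with probability $\beta$, we have $\theta_r>\theta^*-\kappa/2$. Assume this. By Lemma~\ref{lem:adv}, $\pi_{rj}-\pi_{jr}$ is at most $0$ for $j=i^*$, and at least $c_0\kappa/2$ for far $j$. By Hoeffding's inequality, line 3 discards $i^*$ with probability at most $\beta\Delta^2$, and keeps any given far item with probability at most $\beta\Delta^2$. Apply Markov's inequality to the number of far items kept. Except with total probability $3\beta$, the item $i^*$ is kept and at most $\Delta^2n$ far items are kept. We condition on such an outcome.

\emph{Penalties.} Here an item is near if its gap to $\theta^*$ is less than $(1-\eta)\Delta$. By Lemma~\ref{lem:po}, we may assume that at most $\eta\gamma n$ items are near. One of them is $i^*$.

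Consider a play of line 4 that includes $i^*$. At least $\gamma n$ items are active. So each opponent is near with probability at most $\eta$, and some opponent is far with probability $O(\Delta^2)$. Write $s^*=s(\pos_{i^*})$. Since $s$ is bounded, \eqref{eq:lin} gives
\[
\E s^*\ge(1-\eta)^3\iota\Delta-O(\Delta^2),\qquad \E(s^*)^2\le(1+\eta)\iota+O(\Delta^2).
\]
For small $\Delta$, a Taylor expansion now yields
\[
\E e^{-\Delta s^*}\le1-\big(\tfrac12-\tfrac72\eta\big)\iota\Delta^2+O(\Delta^3)\le\exp\big(-(\tfrac12-4\eta)\iota\Delta^2\big).
\]
This says that $\E e^{\varphi(\pos_{i^*})}\le1$. By Lemma~\ref{lem:pen}, $i^*$ is eliminated with probability at most $\delta-5\beta$. Adding $3\beta$ for the screening and $2\beta$ for \PO\ shows that the algorithm is $(\eps,\delta)$-PAC.

\emph{Sample complexity.} On every run, lines 2 and 3 cost $O(n\ln\frac1\Delta)$ plays, and line 5 costs at most $\eta n/\Delta^2+O(1/\Delta^2)$. In line 4 we have $k\E_p\varphi=(\frac12-4\eta)I\Delta^2$ and $\max\varphi=O(\Delta)$. By Lemma~\ref{lem:pen}, the total is at most
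\[
\frac n{\Delta^2}\left(\frac{L-\ln(1-5\eta)}{(\frac12-4\eta)I}+\eta+O\Big(\Delta+\frac1n\Big)\right).
\]
Since $\eta$ is arbitrary and $I\Delta^2\sim8\Gamma\eps^2$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}
Write $g=g_\Delta$, so that $\int g=\eps$.

\emph{Elementary bounds.} Take $j=\min(m,\lfloor k/2\rfloor)\ge m/2$ and $v=j/k$. By Lemma~\ref{lem:lc}, $q[j]-v\ge\frac25v\eps$. Cauchy--Schwarz then gives
\[
k\chi^2\ge k(q[j]-v)^2/v\ge\tfrac2{25}m\eps^2 .
\]
Since $g\le2\eps$, we have $\ell(1)\le1+2k\eps$ and $\ell(m+1)\ge1-2k\eps$. As $\ell$ is monotone, $\frac12\le\ell\le2$ whenever $\eps\le\frac1{4k}$.

From now on assume $\frac12\le\ell\le2$. We have $x-\ln(1+x)\le x^2$ for $x\ge-\frac12$, so $D\le\chi^2$. Also $(n-1)L-\ln(en)\ge nL/8$ for $n\ge2$ and $L\ge\ln10$. Theorem~\ref{thm:lbtr} now gives the lower bound. The upper bound needs the following lemma, which allows half of the opponents to be as good as the best item.

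\begin{lem}\label{lem:mix}
Let $t\in(0,\frac12]$ and $d=t\Delta$. Suppose that an item has utility $d$, and that each opponent independently has utility $0$ or $d$ with equal probabilities. Then the item's position is stochastically at most a draw from $(1-\frac t{15})p+\frac t{15}q$.
\end{lem}

\begin{proof}
The perturbed utilities of the opponents have survival function $M(x)=\frac12(\bF(x)+\bF(x-d))$. Fix $x$, and put $u=\bF(x)$ and $w=M(x)\ge u$. We claim that
\[
\bF(x-d)-M(x)=w-u\ge\tfrac13\min(w,g_d(w)).
\]
This is clear if $u\le2w/3$. If $u=1$, it holds because $g_d(1)=0$. Otherwise $0<u<1$, and $w-u=g_d(u)/2\ge\frac u{2w}g_d(w)\ge g_d(w)/3$.

Let $j\le m$ and $v=j/k$. Let $W$ be the $j$-th largest perturbed utility of an opponent. Then $M(W)$ has the law of $B_j$. The function $\min(w,g_d(w))$ is concave, so Lemma~\ref{lem:lc}(c) gives
\[
\Pr(\pos\le j)-v=\E[\bF(W-d)-M(W)]\ge\tfrac2{15}\min(v,g_d(v)).
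\]
The condition $\ell(1)\le2$ says that $\E g(B_1)\le1/k$. By Lemma~\ref{lem:lc}(c), $g(v)/v\le kg(1/k)\le\frac52$. Since $\ln(1+y)\ge y/2$ on $[0,\frac52]$, Lemma~\ref{lem:lc}(b) gives $g_d(v)\ge tg(v)/2$. Also $v\ge\frac25g(v)\ge tg(v)/2$. Therefore
\[
\Pr(\pos\le j)-v\ge\tfrac t{15}g(v)\ge\tfrac t{15}(q[j]-v).\qedhere
\]
\end{proof}

\emph{The algorithm \textit{Staged-Penalty}.} Let $U_0=[n]$, $t_r=\frac1{40}(0.95)^r$ and $\delta_r=\delta/2^{r+2}$. While $|U_r|\ge6k$, run $\PEN(U_r,\varphi_r,\ln\frac1{\delta_r})$ with
\[
\varphi_r=-\ln\big(1+\tfrac{t_r}{15}(\ell-1)\big),
\]
until at least $|U_r|/6$ items are eliminated. Let $U_{r+1}$ be the set of remaining items. Once $|U_r|<6k$, output $\KO(U_r,\eps/3,\delta/2)$.

\emph{Correctness.} Let $i$ be best in $U_r$. Call an item of $U_r$ \emph{close} if its utility exceeds $\theta_i-t_r\Delta$. Stage $r$ eliminates at most $|U_r|/6+k\le|U_r|/3$ items. So if more than $|U_r|/3$ items are close, one of them survives.

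Otherwise, consider a play that includes $i$, and draw its opponents one at a time. Each is close with conditional probability at most $\frac{|U_r|/3}{5|U_r|/6-k}\le\frac12$. We can therefore couple the close opponents to a subset of those marked by independent fair coins. By Lemmas~\ref{lem:pos}(b) and~\ref{lem:mix}, $\pos_i$ is stochastically at most a draw from the law $pe^{-\varphi_r}$. Since $\varphi_r$ is non-decreasing, $\E e^{\varphi_r(\pos_i)}\le1$. So $i$ survives except with probability $\delta_r$.

Except with probability $\delta/2$, the stages thus lose at most $\sum_rt_r\Delta=\Delta/2$ in utility. Since $\eps/3\le\frac23a(\Delta/2)$, the last call loses less than $\Delta/2$, except with probability $\delta/2$.

\emph{Sample complexity.} We have $\max\varphi_r\le1$. Since $x-\ln(1+x)\ge x^2/3$ for $|x|\le\frac12$, we also have $\E_p\varphi_r\ge t_r^2\chi^2/675$. By Lemma~\ref{lem:pen}, stage $r$ costs at most $Cn(5/6)^r(0.95)^{-2r}(L+r)/(k\chi^2)$ plays. These costs sum to at most $CnL/(k\chi^2)$. Lemma~\ref{lem:ko} bounds the cost of the last call.

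\emph{Probit.} Let $Z_{\max}$ be the maximum of $k$ standard Gaussians, and let $\mu=\E Z_{\max}\asymp\sqrt{\ln k}$. A change of measure gives $\ell(1)=\E e^{\Delta Z_{\max}-\Delta^2/2}$. By Jensen's inequality and Gaussian concentration, $e^{\Delta\mu-\Delta^2/2}\le\ell(1)\le e^{\Delta\mu}$. For $\eps\le1/(C\sqrt{\ln k})$ we have $\Delta\asymp\eps$, $\ell(1)\le\frac32$ and $\ell(1)-1\asymp\eps\sqrt{\ln k}$. With $m=1$, it follows that $\ell(2)\ge\frac12$ and $k\chi^2=\frac k{k-1}(\ell(1)-1)^2\asymp\eps^2\ln k$. The additive term is absorbed when $n\ge k\ln^2k$. \qed

\subsection{Proof of Proposition \ref{prop:values}}\label{app:values}
For the laws considered, put $J=f\circ\bF^{-1}$. Then $A_j=k\,\E J(B_j)$ and $\int f^2=\int_0^1J$. Since $(\ln f)'=-J'\circ\bF$, the law is log-concave exactly when $J$ is concave. Every positive concave $J$ on $(0,1)$ arises in this way, by taking $\bF^{-1}(u)=-\int_{1/2}^udv/J(v)$; see \citep{Bob}.

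\emph{Log-concave laws.} The bound $\Gamma\ge m/100$ follows from $k\chi^2\ge\frac2{25}m\eps^2$ and Lemma~\ref{lem:local}. For the upper bound, Cauchy--Schwarz shows that $I$ is largest when $m=k-1$. The score is non-increasing, by Lemmas~\ref{lem:pos}(c) and~\ref{lem:local}. So its positive entries sum to $\max_jA_j$, and its negative entries sum to $-\max_jA_j$. Hence $I\le2\max_jA_j^2\le8k^2(\int J)^2$.

\emph{Gumbel.} Under $p$, an item is still unlisted after $j$ places with probability $(k-j)/k$. Under $q_d$, it then takes the next place with probability $e^d/(e^d+k-j-1)$. This step has Fisher information $\frac1{k-j}(1-\frac1{k-j})$ at $d=0$. The chain rule gives $I=\sum_{j=0}^{m-1}(1-\frac1{k-j})$, and $\int f^2=\frac14$.

\emph{Uniform, exponential and Pareto.} Here $J(u)$ is $1$, $u$ and $u^2$, respectively. So $A_j$ is $k$, $j$ and $j(j+1)/(k+1)$, respectively. Substitute these values in \eqref{eq:Gamma}.

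\emph{Gaussian.} Here $\int f^2=\frac1{2\sqrt\pi}$, and $s(j)=\E[Z_i\mid\pos_i=j]$ at equal utilities. For $m=1$ this gives $\Gamma=\frac{\pi k}{2(k-1)}(\E Z_{\max})^2\sim\pi\ln k$.

Mills' ratio gives $J(u)\asymp u\sqrt{\ln(1/u)}$ for $u\le\frac12$. By Lemma~\ref{lem:lc}(c), $A_j\asymp j\sqrt{\ln(k/j)}$ for $j\le k/2$. For such $j$ we also have $0\le s(j)\le A_j/j$. Hence, for $m\le k/2$,
\[
\frac{A_m^2}m\le I\le\sum_{j\le m}\frac{A_j^2}{j^2}+\frac{A_m^2}{m},
\]
and both sides are of order $m\ln(ek/m)$. For $m>k/2$, use $I\le k\E Z_1^2=k$ and $\Gamma\ge m/100$. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}\label{app:unknown}
\emph{Lower bound.} At $\theta=0$, the law of the feedback does not depend on $F$. Apply Theorem~\ref{thm:lbtr} and Lemma~\ref{lem:local} to a log-concave law whose $\Gamma$ is arbitrarily close to $\Gamma_{\min}$.

\emph{A score for all laws.} For concave $g\ge0$ on $[0,1]$ with $\int g=1$, let $s_g$ be the score built from $A_j=k\,\E g(B_j)$. By Appendix~\ref{app:values}, these are exactly the scores of the log-concave laws scaled so that $\int f^2=1$. They are non-increasing and form a bounded convex set. Let $\sigma$ minimize $\E_p\sigma^2$ over the closure of this set, and call the minimum $\iota$. Then $\sigma$ is non-increasing, $\E_p\sigma=0$ and $k\iota=8\Gamma_{\min}$. By convexity, $\E_p[\sigma s_g]\ge\iota$ for every $g$.

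\emph{The algorithm.} Fix $\eta\in(0,\frac1{10})$, and put $\beta=\eta\delta$. Choose $\gamma\in(0,1)$ with $9C_1\gamma\le\eta$. Run \PEN\ on $[n]$, with
\[
\varphi=(\tfrac12-3\eta)\iota\eps^2-\eps\sigma,\qquad h=\ln\tfrac1{\delta-2\beta},
\]
until fewer than $\gamma n$ items are active. Then run \PO\ with $d=\eta\Delta$ and $\rho=\eta\gamma/k$. In its two calls, replace $\alpha(\Delta/2)$ and $\alpha(d)$ by their lower bounds $\eps/3$ and $2\eta\eps/3$. The resulting algorithm uses neither $F$ nor $\Delta$.

\emph{Correctness.} By Lemma~\ref{lem:po}, we may assume that at most $\rho n$ items are near. In each play, $i^*$ then meets a near item with probability at most $\eta$. By Lemma~\ref{lem:pos}(b), its position is stochastically at most a draw from $\eta p+(1-\eta)q_{(1-\eta)\Delta}$. By Lemma~\ref{lem:lc}(a), this law equals $p(1+a's_g)$ for some admissible $g$, where
\[
a'=(1-\eta)\,a((1-\eta)\Delta)\in[(1-2\eta)\eps,\ \eps].
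\]
The function $e^{-\eps\sigma}$ is non-decreasing. Therefore, uniformly in $F$,
\[
\E e^{-\eps\sigma(\pos_{i^*})}\le\E_p\big[(1+a's_g)e^{-\eps\sigma}\big]\le1-(\tfrac12-2\eta)\iota\eps^2+O(\eps^3).
\]
For small $\eps$ this gives $\E e^{\varphi(\pos_{i^*})}\le1$. By Lemmas~\ref{lem:pen} and~\ref{lem:po}, the algorithm is $(\eps,\delta)$-PAC.

\emph{Sample complexity.} The same two lemmas bound the number of plays by
\[
\frac n{\eps^2}\left(\frac{L-\ln(1-2\eta)}{(4-24\eta)\Gamma_{\min}}+\eta+O\Big(\eps+\frac1n\Big)\right),
\]
and $\eta$ is arbitrary.

\emph{The case $m=1$.} Since $g(u)/u$ is non-increasing and $\int g=1$, the function $g(u)-2u$ has integral zero and changes sign at most once, from positive to negative. The density of $B_1$ is non-increasing, so $\E g(B_1)\ge\E[2B_1]$. For $m=1$, $\Gamma$ is an increasing function of $A_1=k\,\E g(B_1)$. The infimum is thus attained at $g(u)=2u$. This is exponential noise, for which $\Gamma=\frac k{2(k-1)}$. \qed

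\end{document}
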